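# Continuous-discrete optimal control problems with nonconvex jump sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control system is considered whose state follows a differential equation, continuously differentiable in the state, and makes controlled jumps at finitely many times. The cost and finitely many constraints are differentiable functions of these times, the states there and the jumps. Holmåker proved a maximum principle for convex sets of allowed jumps. Here convexity is not assumed. One multiplier is found that satisfies his conditions for the continuous control and for the convex jumps. It also satisfies the exact maximum condition at all but at most $\kappa$ of the star-shaped jumps, that is, those whose sets are star-shaped about the jump given by the optimal parameter, for all nearby times and states. The number $\kappa$ is at most the number of active constraints, however many jumps there are, and this bound is attained. For arbitrary jump sets the same count holds for a tangential form of the condition. The jump times may be free if the dynamics are continuously differentiable in time. They may also be free for dynamics measurable in time, if they are distinct and the velocities are bounded in the mean near them. In that case the known conditions in terms of essential values are sharpened. An application to multiprocesses is given.

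## 1 Introduction

In a continuous-discrete system, periods of continuous motion alternate with instantaneous changes of the state, and both can be controlled. Given times $\tau_0<\dots<\tau_{r+1}$, the state $x\in\mathbb R^n$ is continuous from the left and satisfies

$$\dot x=f_k(t,x,u_k(t)),\quad u_k(t)\in\Omega_k(t),\quad t\in(\tau_{k-1},\tau_k],\quad k=1,\dots,r+1,\tag{1.1}$$

$$x(\tau_k^+)-x(\tau_k)=y_k=J_k(\tau_k,x(\tau_k),z_k),\quad z_k\in Z_k,\quad k=1,\dots,r,\tag{1.2}$$

with no jump at $\tau_0$. The interval in (1.1) is called phase $k$. Each switching time $\tau_k$ is either fixed or free. With

$$e=(\tau_0,\dots,\tau_{r+1},x(\tau_0),x(\tau_1),y_1,\dots,x(\tau_r),y_r,x(\tau_{r+1})),$$

the problem is to

$$\text{minimize }g_0(e)\ \text{ subject to }\ g_i(e)=0\ (1\le i\le p),\quad g_i(e)\le0\ (-q\le i\le-1).\tag{1.3}$$

Holmåker [10, Theorems 3 and 4] proved that an optimal process has a multiplier for which the control maximizes the Hamiltonian and every jump maximizes a certain linear function over the allowed jumps. He assumes that all sets $J_k(\tau,x,Z_k)$ are convex. For free times he also needs $f_k$ to be continuously differentiable in $t$ and $\Omega_k$ to be constant.

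Convexity fails, for instance, when only one of several actuators may be used at a jump. Theorem 3 below allows arbitrary jump sets. Its main consequence is that convexity can be weakened to star-shapedness about the optimal jump, at the price of at most $p+q$ exceptional jumps. This number cannot be lowered. Convex jumps are never exceptional, so [10, Theorem 3] is included. Theorem 4 extends [10, Theorem 4] in the same way. Theorem 5 treats distinct free times when the data are only measurable in $t$, under integral bounds near those times.

Two variations of a nonconvex jump cannot in general be added, and neither can a delay and an advance of a switching time. There is therefore no convex cone of variations to separate. Instead we let the variation depend continuously on the multiplier. This selection is made in Section 2, and it leads to a multiplier rule in Section 3. Section 4 contains the perturbation result needed to apply the rule. The necessary conditions are derived in Section 5 and carried over to multiprocesses in Section 6.

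Convexity assumptions go back to the discrete maximum principles of Halkin [7] and Holtzman and Halkin [11]. For nonconvex sets, Boltyanskii's method [4] gives an inequality on one convex approximating cone per step, with a multiplier that depends on the cones chosen. Other known conditions use stable or Clarke tangent directions [5, 13] or limiting normals [14]. There are also approximate maximum principles for small step sizes [15]. Example 2 shows that Theorem 3 can exclude a process that passes both the test with limiting normals and Boltyanskii's test for every choice of cones.

The count of exceptions is related to the colorful Helly theorem of Lovász (see [1]) in the form given by Kalai and Meshulam [12]. When the cone of multipliers is pointed, that theorem and Boltyanskii's conditions give another route to the count. Example 2 shows that those conditions do not imply it in general.

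For measurable data, free times were treated by Clarke and Vinter [6] by means of essential values. Bettiol and Vinter [3, Chapter 9] refined the endpoint conditions using sub- and super-essential values; see also [2]. Our condition implies conditions of both forms and is strictly stronger. Those works allow nonsmooth dependence on the state, which we do not. Nor do we claim the limiting normal condition at the exceptional jumps.

## 2 A selection lemma

Let $C$ be a closed convex cone of row vectors in $\mathbb R^N$. Let $V$ be a set, whose elements we call *variations*. It is partitioned into a set $V_0$ and finitely many *blocks*, and each block is partitioned into any number of *branches*. A subset of $V$ is *compatible* if it meets at most one branch of each block.

Each $v\in V$ has a continuous, positively homogeneous *gain* $\gamma_v:\mathbb R^N\to\mathbb R$. Put

$$\Lambda=\{\lambda\in C:\gamma_v(\lambda)\le0\text{ for all }v\in V_0\},\qquad \kappa=\dim\operatorname{span}\Lambda-1,\tag{2.1}$$

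and, for a branch $P$,

$$O_P=\{\lambda\in\mathbb R^N:\gamma_v(\lambda)>0\text{ for some }v\in P\}.$$

A block is *exceptional* for $\lambda$ if $\lambda\in O_P$ for one of its branches. Finally, let open sets $U_P\subseteq O_P$ be given, possibly empty, such that $U_P\cap U_{P'}=\emptyset$ for different branches of the same block.

**Lemma 1.** *Suppose that every $\lambda\in\Lambda\setminus\{0\}$ either lies in some $U_P$ or has at least $\kappa+1$ exceptional blocks. Then there are a norm on $\mathbb R^N$, a finite set $F\subseteq V$ and continuous functions $\alpha_v:\mathbb R^N\to[0,\infty)$, $v\in F$, such that $\{v:\alpha_v(\lambda)>0\}$ is compatible for every $\lambda$, and*

$$\sum_{v\in F}\alpha_v(\lambda)\gamma_v(\lambda)>0\quad\text{on }\Sigma=\{\lambda\in C:\|\lambda\|=1\}.\tag{2.2}$$

The proof uses shifted grids, a device of Kolmogorov and Ostrand [16].

*Proof.* Choose linear coordinates $\ell_1,\dots,\ell_N$ in which $\operatorname{span}\Lambda$ is given by $\ell_i=0$ for $i>\kappa+1$. Let $\|\lambda\|=\max_i|\ell_i(\lambda)|$. The set $X=\Lambda\cap\Sigma$ is compact. Each of its points is the centre of a closed ball $B$ whose concentric double $2B$ has one of the following properties:

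(a) for some branch $P$ and some $v\in P$, we have $2B\subseteq U_P$ and $\gamma_v>0$ on $2B$;

(b) there are $\kappa+1$ variations, from different blocks, whose gains are positive on $2B$.

Cover $X$ by finitely many such balls, and let $F'$ be the finite set of variations used for them. Let $Q_P$ be the union of the chosen balls $B$ of type (a) that belong to $P$. Within one block these compact sets are disjoint. Take $\delta>0$ smaller than all the radii, and smaller than a third of the distance between any two nonempty sets $Q_P,Q_{P'}$ of the same block.

For each block $b$ choose $\theta_b\in\mathbb R$ so that the sets $\theta_b+\delta\mathbb Z$ are pairwise disjoint and contain none of the numbers $0,1,-1$. The hyperplanes $\ell_i=\theta_b+j\delta$, $j\in\mathbb Z$, cut $\mathbb R^N$ into open cubes of diameter $\delta$, the *cubes of block $b$*. A point of $X$ has at most $\kappa$ coordinates different from $0,\pm1$, and each of these lies in at most one set $\theta_b+\delta\mathbb Z$. Hence

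$$\text{each }\lambda\in X\text{ lies in a cube of block }b\text{ for all but at most }\kappa\text{ blocks }b.\tag{2.3}$$

Fix a block. For each of its branches $P$, let $\hat Q_P$ be the union of those closures of its cubes that meet $Q_P$. The sets $\hat Q_P$ are disjoint, and $Q_P\subseteq\operatorname{int}\hat Q_P$. An open cube is either contained in one of them or disjoint from all of them. In the second case, if some $v\in F'$ from this block has positive gain throughout the cube, assign the cube to the branch of one such $v$.

Let $W_P$ be the union of $\operatorname{int}\hat Q_P$ and the cubes assigned to $P$. These open sets are disjoint within the block. At each point of $W_P$ some $v\in F'\cap P$ has positive gain; on $\hat Q_P$ this follows from (a) and the choice of $\delta$.

The sets $W_P$ of all the blocks cover $X$. Indeed, a point in a ball of type (a) lies in some $Q_P$. If $\lambda\in X$ lies in a ball $B$ of type (b), then by (2.3) it lies in a cube of one of the $\kappa+1$ blocks concerned. That cube is contained in $2B$, so it is either contained in some $\hat Q_P$ or has been assigned.

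For $v\in F'\cap P$ put

$$\alpha_v(\lambda)=\max\{\gamma_v(\lambda),0\}\,\operatorname{dist}(\lambda,\mathbb R^N\setminus W_P).$$

The compatibility requirement holds, and $\sum_{v\in F'}\alpha_v\gamma_v$ is nonnegative everywhere and positive on $X$. Its zeros in $\Sigma$ form a compact set disjoint from $\Lambda$. This set is covered by finitely many sets $\{\gamma_v>0\}$ with $v\in V_0$. Adding these $v$ to $F'$, with $\alpha_v=\max\{\gamma_v,0\}$, gives (2.2). ∎

## 3 An extremal problem with incompatible variations

**Problem ($\mathcal P$).** Let $\mathcal A$ be a set and $\varphi=(\varphi_{-q},\dots,\varphi_p)^T:\mathcal A\to\mathbb R^N$, where $N=p+q+1$. Minimize $\varphi_0$ on $\mathcal A$ subject to $\varphi_i=0$ for $i>0$ and $\varphi_i\le0$ for $i<0$.

Let $\pi^*$ be a solution, and let $V$ be partitioned as in Section 2. For finite $F\subseteq V$, let $\Delta_F$ be the set of $\alpha\in[0,\infty)^F$ with $\sum\alpha_v\le1$ and compatible support.

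**Assumption 1.** To each $v\in V$ there corresponds a nonempty compact set $K_v\subset\mathbb R^N$. For every finite $F\subseteq V$ and all small $\varepsilon>0$ there are points $\pi_{\alpha,\varepsilon}\in\mathcal A$, $\alpha\in\Delta_F$, such that

(i) $\varphi(\pi_{\alpha,\varepsilon})$ is continuous in $\alpha$;

(ii) the distance from $\varepsilon^{-1}[\varphi(\pi_{\alpha,\varepsilon})-\varphi(\pi^*)]$ to $\sum_{v\in F}\alpha_vK_v$ tends to $0$ as $\varepsilon\to0^+$, uniformly in $\alpha$.

**Remark.** Without blocks and with one-point sets $K_v$, this is essentially the differentiable case of [10, Assumption 1]. Compact sets replace derivatives here as they do in Sussmann's generalized differential quotients [17].

We use the notation of Section 2 with

$$\gamma_v(\lambda)=\min_{a\in K_v}\lambda a,\qquad C=\{\lambda:\lambda_i\le0\ (i\le0),\ \ \lambda_i\varphi_i(\pi^*)=0\ (i<0)\}.$$

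**Theorem 1.** *Let $\pi^*$ solve Problem $(\mathcal P)$, let Assumption 1 hold, and choose sets $U_P$ as in Section 2. Then some $\lambda\in\Lambda\setminus\{0\}$ lies in none of the sets $U_P$ and has at most $\kappa$ exceptional blocks.*

*Proof.* Otherwise Lemma 1 applies. Let $B=\{\lambda\in C:\|\lambda\|\le1\}$. After multiplication by a constant, $\alpha(\lambda)=(\alpha_v(\lambda))_{v\in F}$ maps $B$ into $\Delta_F$. Let $\mathbf e_0$ be the unit vector of index $0$, and define

$$\Psi(\lambda)=\varepsilon^{-1}[\varphi(\pi_{\alpha(\lambda),\varepsilon})-\varphi(\pi^*)]+c\,\mathbf e_0,\qquad\lambda\in B.$$

By (2.2) and (ii), we can fix $c>0$ and $\varepsilon>0$ so small that $\lambda\Psi(\lambda)>0$ on $\Sigma$. We can also arrange that every $\pi_{\alpha,\varepsilon}$ satisfies the inequality constraints that are inactive at $\pi^*$. By (i), $\Psi$ is continuous.

We now use the argument of Hartman and Stampacchia [9]. By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda-\Psi(\lambda)^T$ on $B$ has a fixed point $\lambda$. There

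$$(\mu-\lambda)\Psi(\lambda)\ge0\quad\text{for all }\mu\in B.$$

The choice $\mu=0$ gives $\lambda\Psi(\lambda)\le0$, so $\|\lambda\|<1$. We may therefore take $\mu=\lambda+s\nu$ with $\nu\in C$ and small $s>0$. Thus $\nu\Psi(\lambda)\ge0$ for all $\nu\in C$.

It follows that $\Psi_i(\lambda)=0$ for $i>0$, and that $\Psi_i(\lambda)\le0$ for $i=0$ and for the active $i<0$. So $\pi_{\alpha(\lambda),\varepsilon}$ satisfies all constraints and has cost at most $\varphi_0(\pi^*)-c\varepsilon$, a contradiction. ∎

## 4 A perturbation result for systems with jumps

Let $I$ be a compact interval. A *process* consists of times $\tau_0<\dots<\tau_{r+1}$ in $I$, the fixed ones having their prescribed values, controls $u_k\in\mathcal U_k$, parameters $z_k\in Z_k$, and a solution of (1.1)–(1.2). The $Z_k$ are arbitrary sets. If $\tau_k$ is fixed, we regard $J_k$ and the $g_i$ as independent of it.

Consider a reference process with times $t_k$ and with the other quantities marked by a star. Write $a_k=x^*(t_k)$ and $b_k=x^*(t_k^+)$, with $b_{r+1}=a_{r+1}$. It is convenient to put $f_0=f_{r+2}=0$, with one-point control sets.

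**Assumption 2.**

(i) The function $f_k:I\times\mathbb R^n\times\mathbb R^{m_k}\to\mathbb R^n$ is continuously differentiable in $x$ and continuous in $u$.

(ii) $\mathcal U_k$ is a set of measurable selections of $\Omega_k$ on $I$. For $u\in\mathcal U_k$, the function $f_k(t,x,u(t))$ and its $x$-derivative are measurable in $t$. For $x$ in any compact set they are bounded by an integrable function of $t$.

(iii) $\mathcal U_k$ is closed under splicing on finitely many intervals. It contains a sequence whose values are dense in $\Omega_k(t)$ for every $t$.

(iv) Each $J_k(\cdot,\cdot,z)$ is continuous, and $J_k(\cdot,\cdot,z_k^*)$ is differentiable at $(t_k,a_k)$. The $g_i$ are continuous, and differentiable at $e^*$.

The hypotheses of [10, Theorem 3] imply Assumption 2. The next assumption concerns only the free times.

**Assumption 3.** If $\tau_k$ is free, then $t_k$ is interior to $I$, and there are integrable functions $\rho,\rho_1$ on a neighbourhood of $t_k$ such that

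$$|f_j(t,x,u)|\le\rho(t),\qquad\Big|\frac{\partial f_j}{\partial x}(t,x,u)\Big|\le\rho_1(t),\qquad\int_{t_k-h}^{t_k+h}\rho\,dt=O(h).$$

Here $u\in\Omega_j(t)$, and either $j=k$ and $x$ is near $a_k$, or $j=k+1$ and $x$ is near $b_k$. For these $j$, every measurable selection of $\Omega_j$ defined near $t_k$ agrees near $t_k$ with a member of $\mathcal U_j$.

To describe variations of the jumps we use a version of Boltyanskii's notion [4] with parameters. A nonempty set $P\subseteq\mathbb R^n$ is a *tent* at jump $k$ if for all $d_1,\dots,d_l\in P$ there is a continuous function $Y(\tau,x,\beta)$, defined for $(\tau,x)$ near $(t_k,a_k)$ and small $\beta\in[0,\infty)^l$, such that

$$\begin{gathered}Y(\tau,x,\beta)\in J_k(\tau,x,Z_k),\qquad Y(\tau,x,0)=J_k(\tau,x,z_k^*),\\ Y(\tau,x,\beta)=J_k(\tau,x,z_k^*)+\sum_j\beta_jd_j+o(|\tau-t_k|+|x-a_k|+|\beta|).\end{gathered}\tag{4.1}$$

The set $\{0\}$ is always a tent. The union $T_k$ of all tents is a cone, in general not convex.

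Jump $k$ is called *convex* if $J_k(\tau,x,Z_k)$ is convex for all $(\tau,x)$ near $(t_k,a_k)$. It is called *star-shaped* if each of these sets is star-shaped about $J_k(\tau,x,z_k^*)$. Let $S_k=J_k(t_k,a_k,Z_k)-y_k^*$. The formula

$$Y=J_k(\tau,x,z_k^*)+\sum_j\beta_j\big[J_k(\tau,x,z^j)-J_k(\tau,x,z_k^*)\big],\qquad z^j\in Z_k,$$

shows that $S_k$ is a tent at a convex jump. With $l=1$ it shows that $S_k\subseteq T_k$ at a star-shaped jump. At any jump, (4.1) with $(\tau,x)=(t_k,a_k)$ shows that a linear function that is nonpositive on $S_k$ is nonpositive on $T_k$.

For $\lambda\in\mathbb R^N$ let $G=\sum\lambda_ig_i$. Denote its derivatives at $e^*$ with respect to $\tau_k$, $x(\tau_k)$ and $y_k$ by $G_{\tau_k}$, $G_{x_k}$ and $G_{y_k}$. Derivatives of $J_k$ are taken at $(t_k,a_k,z_k^*)$. In phase $k$ put $A(t)=\frac{\partial f_k}{\partial x}(t,x^*(t),u_k^*(t))$. Define row vectors $\eta(t)$ and $\zeta_k$, backwards in time, by

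$$\begin{gathered}\eta(t_{r+1})=G_{x_{r+1}},\qquad\dot\eta=-\eta A(t)\ \text{ in each phase},\\ \zeta_k=\eta(t_k^+)+G_{y_k},\qquad\eta(t_k)=\eta(t_k^+)+\zeta_k\frac{\partial J_k}{\partial x}+G_{x_k}\quad(1\le k\le r),\end{gathered}\tag{4.2}$$

with $\eta(t_0)=\eta(t_0^+)$ and $\eta(t_{r+1}^+)=0$. Put

$$c_k=G_{\tau_k}+\zeta_k\frac{\partial J_k}{\partial\tau},\qquad H_k^-(t,u)=\eta(t_k)f_k(t,a_k,u),\qquad H_k^+(t,u)=\eta(t_k^+)f_{k+1}(t,b_k,u),$$

where the second term of $c_k$ is omitted for $k=0,r+1$. All these quantities are linear in $\lambda$.

We use five kinds of variations.

1. A change $\xi\in\mathbb R^n$ of the initial state has gain $(\eta(t_0)+G_{x_0})\xi$.

2. A control $u\in\mathcal U_k$ in phase $k$ has gain
$$\int_{t_{k-1}}^{t_k}\eta(t)\big[f_k(t,x^*(t),u(t))-f_k(t,x^*(t),u_k^*(t))\big]dt.$$

3. A direction $d$ in a tent $P$ at jump $k$ has gain $\zeta_kd$. At a convex jump we use only $P=S_k$. Different triples $(k,P,d)$ count as different variations.

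4. A delay of a free time $\tau_k$, with $u\in\mathcal U_k$, has gain
$$\liminf_{h\to0^+}\frac1h\int_{t_k}^{t_k+h}\big[c_k+H_k^-(t,u(t))-H_k^+(t,u_{k+1}^*(t))\big]dt.$$

5. An advance of a free time $\tau_k$, with $u\in\mathcal U_{k+1}$, has gain
$$\liminf_{h\to0^+}\frac1h\int_{t_k-h}^{t_k}\big[-c_k+H_k^+(t,u(t))-H_k^-(t,u_k^*(t))\big]dt.$$

The set $V_0$ consists of kinds 1 and 2, and of kind 3 at the convex jumps. Every other jump is a block, with one branch for each tent. Every free time is a block with two branches, its delays and its advances.

**Theorem 2.** *Let Assumptions 2 and 3 hold, let $\mathcal A$ be the set of processes, and let $\varphi_i=g_i(e)$. Then Assumption 1 holds at the reference process, with the gains listed above.*

*Proof.* For kinds 1–3 the gain is linear in $\lambda$, and $K_v$ consists of the vector representing it. For kinds 4 and 5 the mean value over an interval of length $h$ has the form $\lambda\chi_v(h)$. By Assumption 3, $\chi_v(h)$ is bounded as $h\to0^+$. Let $K_v$ be its set of cluster points. This gives the stated gain, and

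$$\operatorname{dist}(\chi_v(h),K_v)\to0\quad\text{as }h\to0^+.\tag{4.3}$$

Fix a finite set $F$ of variations. All estimates below are uniform in $\alpha\in\Delta_F$.

*Construction of the process.* Let $h_k$ be $\varepsilon$ times the sum of the $\alpha_v$ over the delays of $\tau_k$, minus $\varepsilon$ times the sum over its advances. At most one of these sums is nonzero. Put $\tau_k=t_k+h_k$. For phase $k$ we give weights, with sum $1$, to controls on at most three intervals:

- On $[t_{k-1},t_k]$, each control of kind 2 for this phase has weight $\varepsilon\alpha_v$, and $u_k^*$ has the remaining weight.
- If $h_k>0$, then on $[t_k,\tau_k]$ the control of each delay of $\tau_k$ has weight $\varepsilon\alpha_v/h_k$.
- If $h_{k-1}<0$, then on $[\tau_{k-1},t_{k-1}]$ the control of each advance of $\tau_{k-1}$ has weight $\varepsilon\alpha_v/|h_{k-1}|$.

We realize the weights by the usual chattering. Cut each interval into $\nu$ equal parts. Cut each part, in a fixed order, into pieces with lengths proportional to the weights, and use the corresponding control on each piece. Elsewhere use $u_k^*$. The resulting control $\hat u_k\in\mathcal U_k$ differs from $u_k^*$ on a set of measure $O(\varepsilon)$, and the endpoints of the pieces are continuous in $\alpha$.

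Put $\hat f_k(t,x)=f_k(t,x,\hat u_k(t))$. Let $\bar f_k(t,x)$ be the weighted mean of the vector fields on the three intervals, and $\bar f_k=\hat f_k$ elsewhere. Let $x_k^*$ be $x^*$ in phase $k$, continued by $b_{k-1}$ to the left and by $a_k$ to the right. We choose $\nu=\nu(\varepsilon)$, independent of $\alpha$, so that

$$\Big|\int_s^t(\hat f_k-\bar f_k)(\sigma,x_k^*(\sigma))\,d\sigma\Big|\le\varepsilon^2\quad\text{for all }s,t\in I.\tag{4.4}$$

To see that this is possible, write the integrand as a finite sum of products $m\psi$. Here $\psi$ belongs to a fixed finite subset of $L^1$. The scalar function $m$ satisfies $|m|\le1$, has mean zero on each part, and vanishes outside the parts. For continuous $\psi$, the integrals of $m\psi$ tend to zero as $\nu\to\infty$, uniformly in $s,t,\alpha$. Approximation in $L^1$ gives the same for all $\psi$.

Start at $x(\tau_0)=a_0+\varepsilon\sum\alpha_v\xi_v$, the sum being over kind 1. For each jump $k$ and each tent $P$ occurring there in $F$, fix a function (4.1) for the directions $d$ with $(k,P,d)\in F$. The support of $\alpha$ involves at most one tent at jump $k$. With the function $Y$ of that tent, choose $z_k$ so that

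$$y_k=Y(\tau_k,x(\tau_k),(\varepsilon\alpha_v)).$$

If no tent is involved, take $z_k=z_k^*$. Since all the functions $Y$ equal $J_k(\tau,x,z_k^*)$ at $\beta=0$, the jump is a continuous function of $(\tau_k,x(\tau_k),\alpha)$.

Write $\delta x_k=x(\tau_k)-a_k$, $\delta y_k=y_k-y_k^*$ and $\delta y_0=0$. If $\delta x_k=O(\varepsilon)$, then

$$\delta y_k=\frac{\partial J_k}{\partial\tau}h_k+\frac{\partial J_k}{\partial x}\delta x_k+\varepsilon\bar d_k+o(\varepsilon),\tag{4.5}$$

where $\bar d_k=\sum\alpha_vd_v$, summed over the variations of jump $k$.

*Estimate in one phase.* Put

$$E_k^-=\int_{t_k}^{\tau_k}\bar f_k(t,a_k)\,dt,\qquad E_k^+=\int_{t_k}^{\tau_k}\bar f_{k+1}(t,b_k)\,dt,$$

with $E_0^-=E_{r+1}^+=0$. These vanish at fixed times and are $O(\varepsilon)$ at free times. Replacing $a_k$ by $x_k^*(t)$, or $b_k$ by $x_{k+1}^*(t)$, changes them by $o(\varepsilon)$. Indeed, the argument changes by $O(\varepsilon)$, and $\rho_1$ is integrable.

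On $[t_{k-1},t_k]$ we have $\bar f_k(t,x^*(t))=\dot x^*(t)+\varepsilon w_k(t)$ a.e., where

$$w_k(t)=\sum\alpha_v\big[f_k(t,x^*(t),u_v(t))-f_k(t,x^*(t),u_k^*(t))\big],$$

summed over kind 2 in phase $k$. Define

$$\Gamma(t)=b_{k-1}+\int_{\tau_{k-1}}^t\hat f_k(s,x_k^*(s))\,ds-x_k^*(t),\qquad I'=[\tau_{k-1},\tau_k]\cap[t_{k-1},t_k].$$

By (4.4) and Assumption 3, $\Gamma=O(\varepsilon)$ on $[\tau_{k-1},\tau_k]$, and

$$\begin{aligned}\Gamma(t)&=-E_{k-1}^++\varepsilon\int_{t_{k-1}}^tw_k\,ds+o(\varepsilon),\qquad t\in I',\\ \Gamma(\tau_k)+x_k^*(\tau_k)-a_k&=-E_{k-1}^++\varepsilon\int_{t_{k-1}}^{t_k}w_k\,ds+E_k^-+o(\varepsilon).\end{aligned}\tag{4.6}$$

Assume inductively that $\omega=\delta x_{k-1}+\delta y_{k-1}=O(\varepsilon)$. In phase $k$ the difference $\delta(t)=x(t)-x_k^*(t)$ satisfies

$$\delta(t)=\omega+\Gamma(t)+\int_{\tau_{k-1}}^t\hat A(s)\delta(s)\,ds,\qquad\hat A(s)=\int_0^1\frac{\partial\hat f_k}{\partial x}\big(s,x_k^*(s)+\theta\delta(s)\big)\,d\theta.\tag{4.7}$$

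As long as $|\delta|\le1$, the matrix $\hat A$ is bounded by a fixed integrable function, because only finitely many controls are spliced. Gronwall's inequality shows that, for small $\varepsilon$, the solution exists throughout the phase and $\delta=O(\varepsilon)$.

The integral of $|\hat A|$ over $[\tau_{k-1},\tau_k]\setminus I'$ tends to zero. So does $\int_{I'}|\hat A-A|$, by dominated convergence and because $\hat u_k=u_k^*$ outside a set of measure $O(\varepsilon)$. Let $\phi$ solve

$$\dot\phi=A\phi+\varepsilon w_k,\qquad\phi(t_{k-1})=\omega-E_{k-1}^+.$$

Then $\phi=O(\varepsilon)$. From (4.6), (4.7) and Gronwall's inequality we get $\delta-\phi=o(\varepsilon)$ on $I'$. Taking $t=\tau_k$ in (4.7) now gives

$$\delta x_k=\phi(t_k)+E_k^-+o(\varepsilon).\tag{4.8}$$

Together with (4.5), this completes the induction. The process $\pi_{\alpha,\varepsilon}$ is thus defined, and $e-e^*=O(\varepsilon)$.

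For fixed $\varepsilon$, a small change of $\alpha$ moves the switching times slightly and alters each $\hat u_k$ on a set of small measure. Gronwall's inequality, applied phase by phase, and the continuity of the jumps show that $e$ is continuous in $\alpha$. This proves (i) of Assumption 1.

*The first-order change of $G$.* Let $|\lambda|\le1$. Since $(\eta\phi)^{\cdot}=\varepsilon\eta w_k$, (4.8) gives

$$\eta(t_k)\delta x_k-\eta(t_{k-1}^+)(\delta x_{k-1}+\delta y_{k-1})=\varepsilon\int_{t_{k-1}}^{t_k}\eta w_k\,dt+\eta(t_k)E_k^--\eta(t_{k-1}^+)E_{k-1}^++o(\varepsilon).$$

By (4.2) and (4.5), for $1\le k\le r$,

$$G_{x_k}\delta x_k+G_{y_k}\delta y_k=\eta(t_k)\delta x_k-\eta(t_k^+)(\delta x_k+\delta y_k)+\zeta_k\Big(\frac{\partial J_k}{\partial\tau}h_k+\varepsilon\bar d_k\Big)+o(\varepsilon).$$

Summing, and using $G_{x_{r+1}}=\eta(t_{r+1})$, we obtain

$$\begin{aligned}G(e)-G(e^*)={}&(\eta(t_0)+G_{x_0})\delta x_0+\varepsilon\sum_{k=1}^{r+1}\int_{t_{k-1}}^{t_k}\eta w_k\,dt+\varepsilon\sum_{k=1}^r\zeta_k\bar d_k\\&+\sum_{k=0}^{r+1}\big[c_kh_k+\eta(t_k)E_k^--\eta(t_k^+)E_k^+\big]+o(\varepsilon).\end{aligned}$$

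The first line is $\varepsilon\sum\alpha_v\gamma_v(\lambda)$, summed over kinds 1–3. The bracket with index $k$ vanishes if $h_k=0$. Otherwise, by the choice of the weights, it equals

$$\varepsilon\sum\alpha_v\lambda\chi_v(|h_k|)+O(\varepsilon^2),$$

summed over the delays or advances of $\tau_k$. These estimates are uniform in $|\lambda|\le1$, and $|h_k|\le\varepsilon$. Hence (4.3) gives (ii) of Assumption 1. ∎

## 5 The optimal control problem without convexity

### 5.1 Fixed switching times

Let the reference process be optimal for (1.1)–(1.3). We first identify the cone $\Lambda$ of (2.1). With $\eta$ and $\zeta_k$ given by (4.2), it consists of the $\lambda$ that satisfy

$$\lambda_i\le0\quad(i\le0),\qquad\lambda_ig_i(e^*)=0\quad(i<0),\tag{5.1}$$

$$\eta(t_0)=-G_{x_0},\tag{5.2}$$

$$\eta(t)f_k(t,x^*(t),u_k^*(t))=\max_{u\in\Omega_k(t)}\eta(t)f_k(t,x^*(t),u)\quad\text{a.e. in each phase }k,\tag{5.3}$$

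and, at every convex jump,

$$\zeta_kJ_k(t_k,a_k,z_k^*)=\max_{z\in Z_k}\zeta_kJ_k(t_k,a_k,z).\tag{5.4}$$

Only (5.3) needs an argument. It clearly makes the gains of kind 2 nonpositive. Conversely, splice a member of the dense sequence in $\mathcal U_k$ into $u_k^*$ on an arbitrary interval. The integrand in the gain then has nonpositive integral over every interval of the phase, so it is nonpositive a.e. Countability, density and continuity in $u$ give (5.3).

By (5.1), the number $\kappa=\dim\operatorname{span}\Lambda-1$ is at most $p$ plus the number of active inequality constraints.

Suppose now that all times are fixed, and choose a tent $P_k$ at each jump. At a nonconvex jump take $U_P=O_P$ for the branch of $P_k$, and $U_P=\emptyset$ for the other branches. At a convex jump, (5.4) makes $\zeta_k$ nonpositive on all of $T_k$. Theorems 1 and 2 therefore give the following result.

**Theorem 3.** *Consider an optimal process for (1.1)–(1.3) with fixed times, under Assumption 2. Choose a tent $P_k$ at each jump. Then there are $\lambda\in\Lambda\setminus\{0\}$ and a set $\mathcal E$ of nonconvex jumps, with*

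$$|\mathcal E|\le\kappa\le p+q,$$

*such that*

$$\zeta_kd\le0\quad\text{for all }d\in P_k\text{ and all }k,\tag{5.5}$$

$$\zeta_kd\le0\quad\text{for all }d\in T_k\text{ and all }k\notin\mathcal E.\tag{5.6}$$

*In particular, the maximum condition (5.4) holds at every convex jump, and at every star-shaped jump outside $\mathcal E$.*

**Remark 1.** If all jumps are convex, then $\mathcal E$ is empty and we recover [10, Theorem 3]. The set $\mathcal E$ is also empty whenever $\Lambda$ spans a line. This includes the elementary case $p=q=0$.

**Remark 2.** Suppose that $n$ of the equality constraints read $x(\tau_0)=a_0$. Their multipliers do not enter (4.2), and (5.2) expresses them linearly in the others. So these constraints need not be counted: $\kappa\le p-n+q$.

In the next three examples $f_k=0$, $J_k=z_k$, and $g=(g_i)$ depends only on the jumps. Thus $\eta=0$ and $\zeta_k=G_{y_k}$.

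**Example 1.** The bound $p+q$ is attained for all $p,q$ with $p+q\ge1$. Let $r=p+q$ and $n=r+1$, index the coordinates by $-q,\dots,p$, and put $g=y_1+\dots+y_r$. Let $v_1,\dots,v_r$ be an orthonormal basis of the hyperplane where the coordinates have sum zero. Put

$$Z_k=\{hv_k+w:\ h\in\mathbb R,\ w\in\mathbb R^n,\ |w|\le|h|/(3n)\}.$$

Suppose that $z_k=h_kv_k+w_k$ satisfy the constraints and give $g_0\le0$. Let $h=(h_1,\dots,h_r)$. All $g_i$ are nonpositive, so

$$\tfrac23|h|\le|g|\le\Big|\sum_ig_i\Big|\le\sqrt n\sum_k|w_k|\le\tfrac13|h|.$$

Hence all $z_k$ vanish, and $z^*=0$ is optimal. Each $Z_k$ is star-shaped about $0$. It is also symmetric and has interior points, so no nonzero linear function attains its maximum over $Z_k$ at $0$. Since $\zeta_k=\lambda$, every $\lambda\ne0$ violates (5.4) at all $p+q$ jumps.

**Example 2.** Let $n=r=2$, $p=1$ and $q=0$. Let $Z_1=Z_2=Z$ be the union of the rays through $(-1,0)$, $(1,1)$ and $(1,-1)$. Let $(g_0,g_1)^T=y_1+y_2+o(|y_1|+|y_2|)$ be continuously differentiable, and test the process $z_1=z_2=0$.

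Every convex cone in $Z$ lies in one ray. For any two rays, one of the multipliers $(-1,0)$, $(0,1)$, $(0,-1)$ is nonpositive on both. So Boltyanskii's conditions hold for every choice of cones. The limiting normal condition holds too, since $(0,1)$ is normal to $Z$ along the first ray.

But no $\lambda\ne0$ is nonpositive on all three rays. Both jumps would be exceptional, whereas $\kappa=1$. By Theorem 3 the process is not optimal, whatever the higher-order terms are.

**Example 3.** Star-shapedness cannot be deleted from the last sentence of Theorem 3. Let $Z_k=\{0,1\}$, $p=q=0$ and $g_0=\sum(y_k-\frac13)^2$. Then $z^*=0$ and $\zeta_k=-\frac23\lambda_0>0$, so (5.4) fails at every jump.

### 5.2 Variable switching times

In this subsection all times are free and may coincide. The dynamics satisfy the hypotheses of [10, Section 5.2]:

- The sets $\Omega_k$ are constant.
- Each $f_k$ is defined for all $t$ and continuously differentiable in $(t,x)$. Both $f_k$ and this derivative are continuous in $u$.
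- A measurable control $u(s)\in\Omega_k$ is admissible in phase $k$ if $f_k(t,x,u(s))$ and its $(t,x)$-derivative are bounded by an integrable function of $s$, for $(t,x)$ in any compact set.

A phase of length zero leaves the state unchanged, and the jumps before and after it remain separate. For $J_k$ and $g_i$ we keep Assumption 2 (iv).

Besides $\eta$, define a scalar function $\eta_0$ by

$$\eta_0(t_{r+1})=G_{\tau_{r+1}},\qquad\dot\eta_0=-\eta\frac{\partial f_k}{\partial t}(t,x^*,u_k^*),\qquad\eta_0(t_k)=\eta_0(t_k^+)+c_k\quad(1\le k\le r).$$

A phase of length zero carries a single value of $(t,x^*,\eta_0,\eta)$. Let $\hat\Lambda$ be the set of $\lambda$ that satisfy (5.1), (5.2), (5.4) at the convex jumps, $\eta_0(t_0)=-G_{\tau_0}$, and

$$\begin{aligned}\eta_0(t)+\eta(t)f_k(t,x^*(t),u)&\le0&&\text{for all }u\in\Omega_k,\text{ throughout every phase},\\ \eta_0(t)+\eta(t)f_k(t,x^*(t),u_k^*(t))&=0&&\text{a.e. in every phase of positive length}.\end{aligned}\tag{5.7}$$

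**Theorem 4.** *For an optimal process under the assumptions of this subsection, the conclusions of Theorem 3 hold with $\hat\Lambda$ in place of $\Lambda$ and with $\kappa=\dim\operatorname{span}\hat\Lambda-1$.*

*Proof.* We make time a state variable, as in [10]. On $0\le s\le r+1$, with fixed switching times $s=k$, consider

$$\frac{dt}{ds}=w,\qquad\frac{dx}{ds}=wf_k(t,x,u),\qquad(w,u)\in[0,\infty)\times\Omega_k,$$

with jumps $(0,J_k(t,x,z_k))$. In the functions $g_i$, replace $\tau_k$ by $t(k)$. Put $l_k=t_k-t_{k-1}$. If $l_k>0$, the reference control on $(k-1,k]$ is

$$\big(l_k,\ u_k^*(t_{k-1}+l_k(s-k+1))\big).$$

If $l_k=0$, it is $(0,u)$ with a fixed $u\in\Omega_k$. Continue it by a constant outside $(k-1,k]$. As $\mathcal U_k$ take all finite splicings of this control and constant controls. Then Assumption 2 holds.

In any process of the new problem, $t(s)$ is nondecreasing and piecewise affine. Within a phase, $x$ is constant on the intervals where $w=0$. Omitting these intervals and returning to the variable $t$ gives an admissible process of the original problem with the same $e$. The new reference process is therefore optimal.

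The same jumps are convex in both problems, and a tent $P$ gives the tent $\{0\}\times P$. The solution of (4.2) for the new problem is $(\eta_0,\eta)$, expressed in the variable $s$. Condition (5.3) says that, for almost every $s$,

$$l_k\big[\eta_0+\eta f_k(t,x^*,u_k^*)\big]\ge w\big[\eta_0+\eta f_k(t,x^*,u)\big]\quad\text{for all }w\ge0,\ u\in\Omega_k.$$

Take $w=0$, let $w\to\infty$, and use continuity in $s$ for fixed $u$. This gives (5.7), and the converse is immediate. So the cone $\Lambda$ of the new problem is $\hat\Lambda$, and Theorem 3 applies. ∎

**Remark.** Under an additional integrability condition, [10, (5.16)], it is shown in [10] that $\eta_0+\sup_u\eta f_k=0$ at every point of a phase of positive length. That deduction uses only the adjoint equations and (5.7), so it remains valid here. Thus all of [10, Theorem 4] is recovered when the jumps are convex.

### 5.3 Variable switching times and measurable data

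We return to the setting of Section 4, where $t_0<\dots<t_{r+1}$ and any of the times may be free. Let $\Lambda$ and $\kappa$ be as in Section 5.1. Near a free time define

$$M_k^\pm(t)=\sup_uH_k^\pm(t,u),\qquad\Theta_k(t)=\int_{t_k}^t\big[c_k+M_k^-(s)-M_k^+(s)\big]ds.$$

The supremum is over $\Omega_k(t)$ for $M_k^-$ and over $\Omega_{k+1}(t)$ for $M_k^+$. These functions are measurable by Assumption 2 and integrable by Assumption 3. For $\sigma=\pm1$ put

$$D_k(\sigma)=\liminf_{h\to0^+}\frac{\Theta_k(t_k+\sigma h)}h.$$

**Theorem 5.** *Consider an optimal process for (1.1)–(1.3) with distinct switching times, under Assumptions 2 and 3. Choose a tent $P_k$ at each jump and a sign $\sigma_k$ at each free time. Then there are $\lambda\in\Lambda\setminus\{0\}$, a set $\mathcal E$ of nonconvex jumps and a set $\mathcal E'$ of free times, with*

$$|\mathcal E|+|\mathcal E'|\le\kappa\le p+q,$$

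*such that (5.5) and (5.6) hold and, at the free times,*

$$D_k(1)\le0\ \text{ and }\ D_k(-1)\le0\quad\text{if }k\notin\mathcal E',\qquad D_k(\sigma_k)=0\quad\text{if }k\in\mathcal E'.\tag{5.8}$$

*In particular, (5.4) holds at every star-shaped jump outside $\mathcal E$.*

*Proof.* Let $\mu_k(\lambda,1)$ be the supremum of the gains of the delays of $\tau_k$, and $\mu_k(\lambda,-1)$ that of its advances. By Assumption 3 the corresponding sets $K_v$ lie in one bounded set, so both suprema are Lipschitz in $\lambda$. For the branches with directions $\sigma_k$ and $-\sigma_k$ we choose as $U_P$, respectively, the disjoint open sets

$$\{\lambda:\mu_k(\lambda,\sigma_k)>0\}\quad\text{and}\quad\{\lambda:\mu_k(\lambda,\sigma_k)<0<\mu_k(\lambda,-\sigma_k)\}.$$

At the jumps we choose $U_P$ as in Section 5.1.

Apply Theorems 1 and 2, and let $\mathcal E$ and $\mathcal E'$ consist of the exceptional blocks. Avoiding the first set gives $\mu_k(\lambda,\sigma_k)\le0$. At an exceptional time we then have $\mu_k(\lambda,-\sigma_k)>0$, and avoiding the second set gives $\mu_k(\lambda,\sigma_k)=0$. It remains to show that $\mu_k(\lambda,\sigma)=D_k(\sigma)$ for $\lambda\in\Lambda$.

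Let $\sigma=1$. If $k\le r$, then for $t>t_k$ near $t_k$ and all $u\in\Omega_{k+1}(t)$,

$$|\eta(t)f_{k+1}(t,x^*(t),u)-H_k^+(t,u)|\le\vartheta(t),$$

where

$$\vartheta(t)=|\eta(t)-\eta(t_k^+)|\,\rho(t)+|\eta(t_k^+)|\,|x^*(t)-b_k|\,\rho_1(t).$$

Since $x^*(t)-b_k=O(t-t_k)$, we have $\int_{t_k}^{t_k+h}\vartheta\,dt=o(h)$. By (5.3),

$$0\le M_k^+(t)-H_k^+(t,u_{k+1}^*(t))\le2\vartheta(t)\quad\text{a.e.}$$

So $H_k^+(t,u_{k+1}^*(t))$ may be replaced by $M_k^+(t)$ in the gain of a delay. For $k=r+1$ both are zero. Every such gain is therefore at most $D_k(1)$.

Given $\delta>0$, let $u(t)$ be the value of the first member of the dense sequence in $\mathcal U_k$ for which $H_k^-(t,u(t))>M_k^-(t)-\delta$. This is a measurable selection, so near $t_k$ it agrees with a member of $\mathcal U_k$. The corresponding gain is at least $D_k(1)-\delta$. Hence $\mu_k(\lambda,1)=D_k(1)$.

For $\sigma=-1$ the argument is the same, on the left of $t_k$ and with the two phases interchanged. ∎

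**Remark 1.** If $\Theta_k$ is differentiable at $t_k$, then (5.8) gives $\Theta_k'(t_k)=0$. At a Lebesgue point this is the classical relation $M_k^+(t_k)-M_k^-(t_k)=c_k$.

**Remark 2.** Either alternative in (5.8) implies that $0$ belongs to the limiting superdifferential of $\Theta_k$ at $t_k$.

To see this, let $\delta>0$. There are points $s_1<s_2<s_3$ within $\delta$ of $t_k$ such that the chord of $\Theta_k$ has slope greater than $-\delta$ on $[s_1,s_2]$ and less than $\delta$ on $[s_2,s_3]$. In the first alternative take $s_2=t_k$. In the second take $t_k$, $t_k+\sigma_kh'$ and $t_k+\sigma_kh$, where $h'<h/2$ and both difference quotients from $t_k$ have modulus less than $\delta/4$.

Let $\psi'$ be piecewise linear, with values $2\delta,0,-2\delta$ at $s_1,s_2,s_3$. Then $\Theta_k+\psi$ is larger at $s_2$ than at $s_1$ and $s_3$, so it has an interior maximum. There $\Theta_k$ has a Fréchet supergradient of modulus at most $2\delta$. Now let $\delta\to0$.

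For $k=0$ and $k=r+1$ this inclusion is the condition with sub- and super-essential values in [3]; see [2, Definition 1.1]. For bounded data it also gives, at every free time, the condition of the type in [6]: $c_k$ lies in the difference of the convex hulls of the essential values of $M_k^+$ and $M_k^-$.

**Example 4.** Condition (5.8) is strictly stronger than that inclusion. Minimize $x(\tau_1)-x(0)$, with $\tau_1$ free, where $\dot x=w(t)$. Let $w=-1$ on a sequence of separated intervals that converge to $1$ and have density zero there, and $w=1$ elsewhere. At $t_1=1$, with $\lambda_0=-1$, we have $\Theta_1(t)=-\int_1^tw\,ds$. Local maxima of $\Theta_1$ accumulate at $1$, so the inclusion holds. But $\Theta_1'(1)=-1$, so (5.8) fails.

**Example 5.** Exceptional times do occur. Let $\dot x=(-\operatorname{sgn}(t-1),1)^T$ and $(g_0,g_1)^T=x(\tau_1)-x(0)-(0,1)^T$, with $p=1$ and $q=0$. Only $\tau_1=1$ is feasible, and $D_1(\pm1)=-\lambda_0\pm\lambda_1$. Since $\lambda_0\le0$, both numbers are nonpositive only if $\lambda=0$.

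## 6 A multiprocess problem with controlled transitions

Let phase $k$ have its own state $x_k\in\mathbb R^{n_k}$, and let the passage from one phase to the next be controlled:

$$\dot x_k=f_k(t,x_k,u_k(t))\ \text{ on }[\tau_{k-1},\tau_k],\qquad x_{k+1}(\tau_k)=R_k(\tau_k,x_k(\tau_k),z_k),\quad z_k\in Z_k.$$

The $g_i$ in (1.3) now depend on the times and on $x_k^0=x_k(\tau_{k-1})$ and $x_k^1=x_k(\tau_k)$. For an optimal process with distinct switching times, put $a_k=x_k^*(t_k)$ and $b_k=x_{k+1}^*(t_k)$. Assumptions 2 and 3, and the notions of tent, convex jump and star-shaped jump, are read with $R_k$ in place of $J_k$. For given $\lambda$ define

$$\begin{gathered}\dot\eta_k=-\eta_k\frac{\partial f_k}{\partial x_k}(t,x_k^*,u_k^*),\qquad\eta_{r+1}(t_{r+1})=G_{x_{r+1}^1},\\ \zeta_k=\eta_{k+1}(t_k)+G_{x_{k+1}^0},\qquad\eta_k(t_k)=\zeta_k\frac{\partial R_k}{\partial x_k}+G_{x_k^1}\quad(1\le k\le r).\end{gathered}\tag{6.1}$$

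**Theorem 6.** *Under Assumptions 2 and 3, the conclusions of Theorem 5 hold for an optimal multiprocess with distinct switching times. Here $\eta$ is replaced by $\eta_k$ in phase $k$, $J_k$ by $R_k$, and (5.2) by $\eta_1(t_0)=-G_{x_1^0}$. In particular, the bound $p+q$ does not count the transition equations.*

*Proof.* Use the state $(x_1,\dots,x_{r+1})$, of which only $x_k$ moves in phase $k$. Let jump $k$ change only component $k+1$, by the amount $R_k(\tau_k,x_k,z_k)-x_{k+1}$. In the $g_i$, interpret $x_{k+1}^0$ as that component just after the jump. This is a problem of the form (1.1)–(1.3) with the same attainable values of $g$. Convexity, star-shapedness and tents carry over.

By (4.2), component $k$ of the adjoint function vanishes after $t_k$ and satisfies (6.1) in phase $k$. For $k\ge2$, its value just before jump $k-1$ is

$$\eta_k(t_{k-1})-\zeta_{k-1}+G_{x_k^0}=0,$$

and it vanishes at all earlier times. So (5.2) reduces to its first component, and Theorem 5 gives the result. ∎

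**Remark.** Take $R_k=z_k$ and $Z_k=\mathbb R^{n_{k+1}}$. Every transition is then convex, and (5.4) gives $\zeta_k=0$. Thus $\eta_k(t_{k-1})=-G_{x_k^0}$ and $\eta_k(t_k)=G_{x_k^1}$. With fixed times this is [10, Theorem 5]. With free times and measurable data it is supplemented by (5.8).
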